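\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\Reg}{\mathcal R}
\newcommand{\Fil}{\mathcal F}
\newcommand{\eqq}{\coloneqq}

\title{A Short Proof of the Optimal Rate\\ for Random Order Online Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{sherman2021} showed that ReservoirSGD attains the optimal expected regret $O((G^2/\lambda)\log T)$, up to additive terms, on smooth $G$-Lipschitz losses that arrive in random order and are $\lambda$-strongly convex only on average. We give a short, self-contained proof of their theorem, for the same algorithm and step-sizes and with a smaller additive constant. The proof compares the algorithm with a single ghost run, whose reservoir holds the last datapoint from the outset. The ghost's samples are i.i.d.\ and independent of that datapoint, and in expectation at most one of them differs from the algorithm's. This makes both the stability--generalization theory and the replace-one analysis of the original proof unnecessary.
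\end{abstract}

\section{Introduction}

In online convex optimization \citep{zinkevich2003}, a learner repeatedly picks a point in a convex set $W\subseteq\mathbb R^d$ and then pays a loss that she did not know in advance. Her regret after $T$ rounds is the amount by which her total loss exceeds that of the best fixed point. If every loss is $G$-Lipschitz and $\lambda$-strongly convex, the best possible regret is of order $(G^2/\lambda)\log T$, even for i.i.d.\ losses \citep{hazan2007,hazan2014}.

\citet{garber2020} asked what remains when only the \emph{average} $F$ of the losses is strongly convex. An adversary who controls the order can then force linear regret, so they studied the \emph{random order} model, in which the losses are shuffled before the game begins. Their bound of $O((dG^2/\lambda^3)\log T)$ was brought down to the optimal rate, in expectation, by \citet{sherman2021}.

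The algorithm of Sherman et al., ReservoirSGD, mixes each new datapoint with the old ones so as to feed i.i.d.\ samples to stochastic gradient descent (SGD). The textbook analysis then shows that its iterates $w_t$ do well on $F$. The difficulty is that the learner does not pay $F(w_t)$. She pays the loss on a datapoint that she has not yet seen, and this datapoint is not independent of $w_t$. Most of the original proof is devoted to this dependence. Here we handle it with one explicit coupling.

\subsection{Our results}

We give a new proof of the main result of \citet[Theorem~1]{sherman2021}. Let the losses be $G$-Lipschitz and $\beta$-smooth, with a $\lambda$-strongly convex average, on a domain of diameter at most $D$.

\begin{theorem*}[informal]
With its original step-sizes, ReservoirSGD (Algorithm~\ref{alg:res}) has expected regret at most
\[
\frac{2G^2}{\lambda}(1+\log T)+\frac{4G^2+\beta^2D^2+2\beta GD}{\lambda}.
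\]
\end{theorem*}

The original bound is the same with $40G^2$ in place of $4G^2$. Our argument covers a whole class of step-sizes, and another member of the class lowers the leading coefficient to $G^2/(2\lambda)$. As a supplement, Section~\ref{sec:wor} uses the same tools to recover the second theorem of Sherman et al., which concerns a low-memory algorithm.

\subsection{Overview of techniques}

Write $z_1,\dots,z_T$ for the shuffled datapoints and $f(w;z)$ for the loss. Unseen datapoints are exchangeable, so we may charge \emph{every} iterate to the last datapoint $z_T$. Now imagine a ghost copy of the algorithm that is given $z_T$ in advance and samples it with probability $1/T$ in each round, like any other stored point. Its samples are uniform even conditioned on $z_T$. Its iterates $v_t$ are therefore those of ordinary i.i.d.\ SGD, and $z_T$ is an independent test point for them. Thus
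\[
\E f(w_t;z_t)=\E f(w_t;z_T)\approx \E f(v_t;z_T)=\E F(v_t).
\]
The two runs use different samples with probability at most $1/T$ per round, and a step on a shared uniform sample brings them closer in expectation. By induction they stay within expected distance $4G/(\lambda T)$, so the approximation costs $4G^2/\lambda$ over the whole game.

The original proof instead develops an equivalence between stability and generalization for sampling without replacement. It then shows, for each $i\le m$, that replacing the $i$th datapoint moves the iterate after $m$ rounds by $O(G/(\lambda m))$ in expectation. For this it checks that strong convexity survives conditioning on agreement of the two runs, and it unrolls a recursion before and after round $i$, through both phases of the step-size schedule. None of these steps is needed below.

\subsection{Related work}

The closest work is \citet{sherman2021}, which contains the only earlier proof of the theorem that we know of. Both algorithms are theirs, and we reuse two of their observations, with proofs. One is that a gradient step contracts in expectation when the expected loss is strongly convex (their Lemma~3, in the arXiv numbering). The other is the count showing that reservoir samples are uniform (their Lemma~6), which we apply with one more stored point.

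The idea of comparing an iterate with a coupled copy that is independent of the next datapoint comes from \citet{nagaraj2019}, who study SGD without replacement on individually convex losses. They build the copy by swapping two entries of the permutation, and we use that coupling in Section~\ref{sec:wor}. The recursion in Lemma~\ref{lem:close} has the form used by \citet{hardt2016} for individually strongly convex losses. It is also an elementary case of the perturbation theory of contractive Markov chains \citep{rudolf2018}, which \citet{zhu2023} apply to SGD. Lemma~\ref{lem:sgd} is the telescoping argument of \citet{hazan2007}. Our contribution is the ghost sequence \eqref{eq:ghost}, which supplies independence, contraction and unbiased gradients for all rounds at once.

Later work on random order regret addresses other questions. \citet{sachs2022} prove variance-dependent bounds for individually convex losses. \citet{dong2023} and \citet{sakaue2026} convert offline algorithms of low average sensitivity into online ones. \citet{bernasconi2025} give a general reduction to the i.i.d.\ setting, whose $\widetilde O(\sqrt T)$ overhead is too large for logarithmic regret.

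\section{Setup: The Random Order Model}

Let $Z$ be a set of $T$ datapoints. Let $W\subseteq\mathbb R^d$ be closed and convex, with more than one point and with diameter at most $D$, and let $\Pi$ be the Euclidean projection onto $W$. The loss $f\colon W\times Z\to\mathbb R$ and its average $F(w)\eqq\frac1T\sum_{z\in Z}f(w;z)$ satisfy the following for all $v,w\in W$ and $z\in Z$.

\begin{assumption}[Lipschitz losses]
$\norm{\nabla f(w;z)}\le G$.
\end{assumption}
\begin{assumption}[Smooth losses]
$\norm{\nabla f(w;z)-\nabla f(v;z)}\le\beta\norm{w-v}$.
\end{assumption}
\begin{assumption}[Strongly convex average]
$F(w)\ge F(v)+\nabla F(v)\T(w-v)+\frac\lambda2\norm{w-v}^2$, where $\lambda>0$.
\end{assumption}

Recall that $\Pi$ does not increase distances. Also, if $\Psi$ is $\mu$-strongly convex, then adding its defining inequalities for $(v,w)$ and $(w,v)$ gives
\begin{equation}\label{eq:mono}
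(\nabla\Psi(w)-\nabla\Psi(v))\T(w-v)\ge\mu\norm{w-v}^2 .
\end{equation}
In particular, $\kappa\eqq\beta/\lambda\ge1$.

The datapoints arrive in a uniformly random order $z_1,\dots,z_T$, and the learner plays $w_t\in W$ before seeing $z_t$. With $w^*$ the minimizer of $F$ on $W$, her expected regret is
\[
\Reg_T\eqq\E\sum_{t=1}^T\big(f(w_t;z_t)-f(w^*;z_t)\big)=\sum_{t=1}^T\big(\E f(w_t;z_t)-F(w^*)\big).
\]
Given a fixed starting point $w_1\in W$ and fixed step-sizes $\eta_t>0$, the \emph{run on} a sequence of datapoints $x_1,x_2,\dots$ is defined by $w_{t+1}=\Pi(w_t-\eta_t\nabla f(w_t;x_t))$. Runs that we compare always share their starting point and step-sizes.

\section{Two Properties of SGD}

The two lemmas in this section do not involve the random order. The first says that occasional changes to the samples have little effect on a run.

\begin{lemma}\label{lem:close}
Let $(w_t)$ and $(v_t)$ be the runs on random sequences $(x_t)_{t\le m}$ and $(y_t)_{t\le m}$, both adapted to a filtration $(\Fil_t)_{t\ge0}$. Let $0<\mu\le\beta$, and suppose that for all $t\le m$ we have $\eta_t\le\mu/\beta^2$ and
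\begin{enumerate}[label={\upshape(\roman*)},nosep]
\item $\Pr(x_t\ne y_t)\le1/T$;
\item the function $w\mapsto\E[f(w;y_t)\mid\Fil_{t-1}]$ is $\mu$-strongly convex.
\end{enumerate}
Then $\E\norm{w_t-v_t}\le 4G/(\mu T)$ for all $t\le m$.
\end{lemma}

\begin{proof}
Put $u\eqq w_t-v_t$ and $h\eqq\nabla f(w_t;y_t)-\nabla f(v_t;y_t)$. Dropping the projections and replacing $\nabla f(w_t;x_t)$ by $\nabla f(w_t;y_t)$ gives
\[
\norm{w_{t+1}-v_{t+1}}\le\norm{u-\eta_th}+2\eta_tG\cdot\mathbf 1\{x_t\ne y_t\}.
\]
Both $w_t$ and $v_t$ are $\Fil_{t-1}$-measurable, so $\E[h\T u\mid\Fil_{t-1}]\ge\mu\norm u^2$ by (ii) and \eqref{eq:mono}. Since $\norm h\le\beta\norm u$ and $\eta_t\beta^2\le\mu$,
\[
\E\big[\norm{u-\eta_th}^2\mid\Fil_{t-1}\big]\le(1-2\eta_t\mu+\eta_t^2\beta^2)\norm u^2\le\Big(1-\frac{\eta_t\mu}2\Big)^2\norm u^2 .
\]
Note that $\eta_t\mu\le1$. Jensen's inequality and (i) now yield
\[
\E\norm{w_{t+1}-v_{t+1}}\le\Big(1-\frac{\eta_t\mu}2\Big)\E\norm{w_t-v_t}+\frac{\eta_t\mu}2\cdot\frac{4G}{\mu T}.
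\]
The right side is a convex combination and $w_1=v_1$, so the claim follows by induction.
\end{proof}

The second is the usual convergence bound.

\begin{lemma}\label{lem:sgd}
Let $(v_t)$ be the run on any sequence $(y_t)_{t\le m}$. If $1/\eta_t-1/\eta_{t-1}\le\lambda$ for $t\ge2$, then
\begin{equation}\label{eq:sgd}
\sum_{t=1}^m\big(F(v_t)-F(w^*)\big)\le\frac{D^2}{2\eta_1}+\frac{G^2}2\sum_{t=1}^m\eta_t+\sum_{t=1}^m\big(\nabla F(v_t)-\nabla f(v_t;y_t)\big)\T(v_t-w^*).
\end{equation}
\end{lemma}

\begin{proof}
Put $r_t\eqq\norm{v_t-w^*}^2$. Strong convexity and the bound $r_{t+1}\le\norm{v_t-\eta_t\nabla f(v_t;y_t)-w^*}^2$ give, respectively,
\begin{align*}
F(v_t)-F(w^*)&\le\nabla F(v_t)\T(v_t-w^*)-\frac\lambda2r_t,\\
0&\le\frac{r_t-r_{t+1}}{2\eta_t}+\frac{\eta_tG^2}2-\nabla f(v_t;y_t)\T(v_t-w^*).
\end{align*}
Add the two and sum over $t$. Each $r_t$ with $t\ge2$ has a nonpositive coefficient, and $r_1\le D^2$.
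\end{proof}

\section{Regret of SGD in Random Order}

\subsection{Reservoir SGD}

In round $t$, ReservoirSGD steps on a uniformly chosen earlier datapoint with probability $(t-1)/T$, and on $z_t$ otherwise. Algorithm~\ref{alg:res} makes this choice with a single random index.

\begin{algorithm}[ht]
\caption{ReservoirSGD \citep{sherman2021}}
\label{alg:res}
\begin{algorithmic}[1]
\STATE \textbf{input:} $w_1\in W$ and $\eta_1,\dots,\eta_T>0$
\FOR{$t=1$ to $T$}
\STATE Play $w_t$ and receive $z_t$
\STATE Draw an independent uniform index $j_t\in\{1,\dots,T\}$ and set $x_t\eqq z_{\min\{j_t,t\}}$
\STATE $w_{t+1}\leftarrow\Pi(w_t-\eta_t\nabla f(w_t;x_t))$
\ENDFOR
\end{algorithmic}
\end{algorithm}

For the analysis, define the \emph{ghost samples}
\begin{equation}\label{eq:ghost}
y_t\eqq\begin{cases}z_T&\text{if }j_t=T,\\ x_t&\text{otherwise.}\end{cases}
\end{equation}
Let $\Fil_t$ be generated by $z_T$ together with $z_1,j_1,\dots,z_t,j_t$, so that $z_T$ is revealed already at time~$0$. Both $(x_t)$ and $(y_t)$ are adapted to this filtration.

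\begin{lemma}\label{lem:ghost}
Conditioned on $\Fil_{t-1}$, the sample $y_t$ is uniform on $Z$. Consequently, $z_T,y_1,\dots,y_T$ are independent and uniform on $Z$.
\end{lemma}

\begin{proof}
Condition on $\Fil_{t-1}$, which fixes the $t$ distinct points $z_1,\dots,z_{t-1},z_T$. Each of them is chosen when $j_t$ equals its index, which has probability $1/T$. With the remaining probability $(T-t)/T$ we have $t\le j_t<T$, and then $y_t=z_t$ is uniform on the other $T-t$ points. So every point has probability $1/T$. Independence follows because $z_T,y_1,\dots,y_{t-1}$ are $\Fil_{t-1}$-measurable.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
If $\eta_t\le\lambda/\beta^2$ for all $t$ and $1/\eta_t-1/\eta_{t-1}\le\lambda$ for $t\ge2$, then Algorithm~\ref{alg:res} satisfies
\begin{equation}\label{eq:general}
\Reg_T\le\frac{D^2}{2\eta_1}+\frac{G^2}2\sum_{t=1}^T\eta_t+\frac{4G^2}\lambda .
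\end{equation}
In particular, for $\eta_t=\min\{\tilde\mu/\beta^2,\,2/(\tilde\mu t)\}$ with $\tilde\mu\eqq\lambda-\beta/T$,
\begin{equation}\label{eq:main}
\Reg_T\le\frac{2G^2}\lambda(1+\log T)+\frac{4G^2+\beta^2D^2+2\beta GD}\lambda .
\end{equation}
\end{theorem}

\begin{proof}
Let $(v_t)$ be the run on the ghost samples. We have $x_t=y_t$ unless $j_t=T$, and $\E[f(\,\cdot\,;y_t)\mid\Fil_{t-1}]=F$ by Lemma~\ref{lem:ghost}. Hence Lemma~\ref{lem:close} gives $\E\norm{w_t-v_t}\le4G/(\lambda T)$, and since the losses are $G$-Lipschitz,
\begin{equation}\label{eq:chain}
\E f(w_t;z_t)=\E f(w_t;z_T)\le\E f(v_t;z_T)+\frac{4G^2}{\lambda T}=\E F(v_t)+\frac{4G^2}{\lambda T}.
\end{equation}
The first equality holds because exchanging $z_t$ and $z_T$ changes neither $w_t$ nor the law of the order. The last holds because $z_T$ is uniform and independent of $v_t$, by Lemma~\ref{lem:ghost}.

Subtract $F(w^*)$ from \eqref{eq:chain}, sum over $t$, and apply Lemma~\ref{lem:sgd}. The last sum in \eqref{eq:sgd} has mean zero, as $y_t$ is uniform and independent of $v_t$. This proves \eqref{eq:general}.

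It remains to substitute the step-sizes. If $T<2\kappa$, any sequence of plays has regret at most $GDT\le2\beta GD/\lambda$. Otherwise $\lambda/2\le\tilde\mu\le\lambda$, so $\eta_t\le\lambda/\beta^2$ and $1/\eta_t$ grows by at most $\tilde\mu/2\le\lambda$ per round. Moreover, $1/\eta_1=\beta^2/\tilde\mu\le2\beta^2/\lambda$ and $\sum_t\eta_t\le(4/\lambda)(1+\log T)$. Thus \eqref{eq:general} implies \eqref{eq:main}.
\end{proof}

The correction $\beta/T$ in the step-size plays no role in this argument. For every $T$, the choice $\eta_t=\min\{\lambda/\beta^2,1/(\lambda t)\}$ in \eqref{eq:general} gives the better bound
\[
\Reg_T\le\frac{G^2}{2\lambda}(1+\log T)+\frac{8G^2+\beta^2D^2}{2\lambda}.
\]

\subsection{SGD without replacement}\label{sec:wor}

The proof of the main theorem is complete. We finish by recovering Theorem~2 of \citet{sherman2021} in the same way. Their second algorithm stores no datapoints. It plays the run $w_1,\dots,w_\tau$ on $(z_t)$ for the first $\tau$ rounds, and plays $w_t\eqq\frac1\tau\sum_{s\le\tau}w_s$ for $t>\tau$. As above, the case $T<2\kappa$ is trivial.

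\begin{theorem}
Let $T\ge2\kappa$, $\tau=\lfloor T/(2\kappa)\rfloor$ and $\eta_t=\min\{\lambda/(2\beta^2),\,4/(\lambda t)\}$. Then this algorithm satisfies
\[
\Reg_T\le\frac{8\beta G^2}{\lambda^2}(1+\log T)+\frac{8G(2G+\beta D)}\lambda+\frac{4\beta^3D^2}{\lambda^2}.
\]
\end{theorem}

\begin{proof}
Draw an independent uniform index $J\in\{1,\dots,T\}$, and let $y=(y_1,\dots,y_T)$ be the order $(z_t)$ with entries $J$ and $T$ exchanged. Then $y$ is a uniform order independent of $J$, so $z_T=y_J$ is independent of $y$. The plays $v_t$ of the algorithm on $y$ therefore have the same law as $w_t$ and are independent of $z_T$.

Let $\Fil_t$ be generated by $J,y_T,y_1,\dots,y_t$, and let $t\le\tau$. We have $z_t=y_T$ if $J=t$, and $z_t=y_t$ otherwise. Given $\Fil_{t-1}$, the sample $y_t$ is uniform on the $T-t$ unrevealed points. Their total loss is $TF$ minus $t$ functions that are $\beta$-smooth, so their average loss is strongly convex with parameter $(T\lambda-t\beta)/(T-t)\ge\lambda/2$. Lemma~\ref{lem:close} gives $\E\norm{w_t-v_t}\le\epsilon\eqq8G/(\lambda T)$ for $t\le\tau$, and averaging extends this to all $t$.

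Now let $\ell(w;z)$ be $L$-Lipschitz in $w$, with average $\bar\ell(w)$ over $Z$. As in \eqref{eq:chain},
\begin{equation}\label{eq:bias}
\big|\E\ell(w_t;z_t)-\E\bar\ell(w_t)\big|=\big|\E\ell(w_t;z_T)-\E\ell(v_t;z_T)\big|\le L\epsilon .
\end{equation}
Taking $\ell=f$, and using convexity of $F$ for the rounds $t>\tau$, we get
\[
\Reg_T\le GT\epsilon+\frac T\tau\,\E\sum_{t=1}^\tau\big(F(w_t)-F(w^*)\big).
\]
Next take $\ell(w;z)=\nabla f(w;z)\T(w-w^*)$, which is $(G+\beta D)$-Lipschitz. By \eqref{eq:bias} and Lemma~\ref{lem:sgd}, applied to the run on $(z_t)$,
\[
\E\sum_{t=1}^\tau\big(F(w_t)-F(w^*)\big)\le\frac{\beta^2D^2+2G^2(1+\log T)}\lambda+\tau(G+\beta D)\epsilon .
\]
Combining the last two displays with $T/\tau\le4\kappa$ finishes the proof.
\end{proof}

\end{document}
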